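# Economies of scale in two-seat ride-pooling on a street grid: A phase transition driven by the demand pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

This study asks how fast the cost of an optimally operated ride-pooling service falls as demand grows, and shows that the exponent depends on the spatial pattern of the demand. Two-seat vehicles serve Poisson requests at rate $\lambda$ in a square with Manhattan distances. The trip density is piecewise Lipschitz and bounded away from zero. The cost covers the fleet, passenger time and a penalty for declined requests, and every online policy is allowed. For balanced demand, in which origins and destinations have the same distribution, the optimal cost per request exceeds its limit by an amount between the orders $\lambda^{-1/4}$ and $\lambda^{-1/5}$. The order is $\lambda^{-1/5}$ if and only if one of an explicit sequence of zone-level linear programs is infeasible. Otherwise the excess is $O((\log\lambda/\lambda)^{2/9})$. A relay policy, in which each passenger shares the two legs of an L-shaped route with two different partners, attains the order $\lambda^{-1/4}$ for uniform demand, separable gravity models and all balanced demand close to them. For one family of directionally biased demand the transition is located exactly: the exponent drops from $1/4$ to $1/5$ when more than two thirds of the trips head along one diagonal. The $\lambda^{-1/4}$ law is also proved for a class of unbalanced commuting patterns.

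## 1. Introduction

Ride-pooling relies on economies of scale. When requests are more frequent, compatible passengers are easier to find, so vehicles run fuller and passengers lose less time. Such effects have been studied with trip data and simulations (Tachet et al., 2017; Molkenthin et al., 2020; Fielbaum et al., 2021). A planner needs to know how large they can be, and which operating rules realize them.

For non-shared services the picture is fairly complete. The first-order workload is the mean trip length plus a transportation cost for rebalancing (Treleaven et al., 2013). In spatially homogeneous models, the extra fleet needed for pickups grows as the $2/3$ power of demand (Daganzo and Ouyang, 2019; Besbes et al., 2022). Kanoria (2021) showed that the cost of dynamic spatial matching is governed by the dimension of the space in which supply and demand must agree.

For pooled services, planning models usually evaluate a prescribed matching rule. Daganzo and Ouyang (2019) and Daganzo et al. (2020) do so for homogeneous demand. Liu and Ouyang (2022) treat heterogeneous demand on a street grid. In their model, two-seat vehicles follow paths without zone-level detours, and a seat can be refilled while the other passenger stays on board. Their numerical results show that the demand pattern and the passing vehicles strongly affect the best design. Refilling seats in this way is also known as trip chaining (Samaranayake et al., 2017). Many matching models exclude it by giving each passenger at most one co-rider. Examples are the pairwise model of Santi et al. (2014) and the on-trip matching model of Shen et al. (2026), who find that chaining adds little profit in a stylized example. To our knowledge, none of these studies identifies the best rate attainable over all policies, or how heterogeneity changes it.

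This paper addresses these questions for the geometry, vehicles and cost measure of Liu and Ouyang (2022), with no matching rule prescribed. The mechanism is a dimension count. For two passengers to share a whole trip with error $\varepsilon$, their four coordinates and their request times must agree. This suggests $\lambda\varepsilon^5\approx1$. Now let a vehicle move like a rook, alternately horizontally and vertically, through points $z_1,z_2,\dots$, and let passenger $n$ ride from $z_n$ to $z_{n+2}$. Both seats are always full and every ride is a shortest path. Yet each new passenger must fit the vehicle in only three coordinates and in time, which suggests $\lambda\varepsilon^4\approx1$. We call this operation a *relay*.

We prove that, for balanced demand with a positive, piecewise Lipschitz density, no online policy beats the relay rate, and that a timetable attains this rate whenever two linear balance equations have a suitable solution. We also characterize the balanced demand patterns for which the slower rate cannot be improved. They are those that force vehicles to reverse in both coordinates while exchanging both passengers. Some patterns fall under neither result, and for these we show only that the exponent lies between $2/9$ and $1/4$.

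Section 2 gives the model and the main theorems. Section 3 applies them to three families of demand, and Section 4 concludes. The main theorems are proved in the appendices.

## 2. Methodology

### 2.1 Model Setting

The region is $Q=[0,1]^2$, and $|\cdot|$ is the Manhattan norm. Requests with origin $o=(x,y)$ and destination $d=(x',y')$ form a Poisson process of intensity $\lambda f(o,d)\,dt\,do\,dd$. Throughout, the probability density $f$ is bounded below by a positive constant. It is also *piecewise Lipschitz*: finitely many hyperplanes cut $[0,1]^4$ into cells on each of which $f$ is Lipschitz. This covers every positive zone-to-zone trip table. The demand is *balanced* if $o$ and $d$ have the same distribution.

There are $M$ vehicles, each with two seats and speed at most one. Boarding takes no time, and a passenger is carried from door to door by one vehicle. A *policy* knows $\lambda$ and $f$, chooses $M$, and controls the vehicles using the requests made so far and independent randomness. It may keep passengers waiting. A request that is never picked up is *declined*.

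The *delay* of a served request is the time from request to drop-off minus $|o-d|$. Among the requests made in $[0,T]$, take the expected total delay and the expected number declined, and divide each by $\lambda T$. Let $D$ and $\eta$ be their upper limits as $T\to\infty$. With $L=\mathbb E|o-d|$, the system-wide cost per request is

$$Z=\gamma M/\lambda+\beta(L+D)+\kappa\eta,\tag{1}$$

where $\gamma,\beta>0$ and the penalty $\kappa>2\gamma$ are fixed.

Let $W=\max_\varphi\mathbb E[\varphi(o)-\varphi(d)]$, where $\varphi$ ranges over 1-Lipschitz functions. By Kantorovich duality, $W$ is the least mean distance over which empty seats can be rebalanced. It is zero for balanced demand. Define the benchmark cost and the optimal *excess cost* by

$$Z_\infty=\gamma(L+W)/2+\beta L,\qquad \Delta(\lambda)=\inf_{\text{policies}}Z-Z_\infty.\tag{2}$$

All asymptotic statements refer to $\lambda\to\infty$. Positive constants $c,C$ may depend on $f,\gamma,\beta,\kappa$.

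### 2.2 Multi-zone Flow Model

The following network adapts the vehicle states and the zone-level detour restriction of Liu and Ouyang (2022) to vehicles that are always full.

Cut $Q$ into $N\times N$ equal zones, indexed by $\{1,\dots,N\}^2$. Let $F_{ik}$ be the fraction of trips from zone $i$ to zone $k$. A zone is *between* two zones if it lies in the rectangle they span. A *state* $(h,i,j)$ describes a stop in zone $i$ at which one seat is refilled while the other passenger is bound for zone $j$. The *heading* $h\in\{-1,0,1\}^2$ is the sign of the zone-level move from the previous stop.

A *transition* $(h,i,j;k)$ boards a passenger bound for zone $k$. It is allowed if one of $j,k$, denoted $i'$, is between $i$ and the other, denoted $j'$. It leads to the state $(\operatorname{sign}(i'-i),i',j')$. The transition is a *U-turn* if $j=i$, $h$ has no zero entry, and $\operatorname{sign}(k-i)=-h$.

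A *plan at resolution $N$* is a nonnegative flow $\pi$ on the allowed transitions such that

$$\text{inflow}=\text{outflow at each state},\qquad \sum_{h,j}\pi(h,i,j;k)=F_{ik},\qquad \pi=0\text{ on U-turns}.\tag{3}$$

This is a finite linear feasibility problem whose only data are the trip table $F$.

A plan defines a stationary Markov chain of transitions $(h_n,i_n,j_n;k_n)$, $n\in\mathbb Z$, called its *itinerary*. Passenger $n$ boards at stop $n$, and ties between destination zones are resolved in favor of the earlier boarder. We move the flow of every self-loop $(0,i,j;i)$ to $(0,i,i;i)$. This preserves (3) and makes each ride last a bounded number of stops. A passenger is *thin* if the origin and destination zones share a row or a column.

### 2.3 Relay Operation

Split the demand as $f=f_H+f_V$. Passengers in $f_H$ travel horizontally and then vertically, and those in $f_V$ do the opposite. In a relay, each passenger's second leg is the next passenger's first leg. The two kinds of legs must therefore be equally frequent:

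$$\int_0^1 f_H(x,y,x',z)\,dz=\int_0^1 f_V(x,z,x',y)\,dz,\qquad
\int_0^1 f_V(x,y,z,y')\,dz=\int_0^1 f_H(z,y,x,y')\,dz.\tag{4}$$

We call $(f_H,f_V)$ a *relay split* if both functions are nonnegative and piecewise Lipschitz, (4) holds almost everywhere, and the integrals in (4) are bounded below by a positive constant. Under (4), the origin, the turning point and the destination have the same distribution, so the demand is balanced.

### 2.4 Performance Limits

**Theorem 1.** *Let the demand be balanced.*

*(a) For all large $\lambda$, $c\lambda^{-1/4}\le\Delta(\lambda)\le C\lambda^{-1/5}$.*

*(b) If (3) is infeasible for some $N$, then $\Delta(\lambda)=\Theta(\lambda^{-1/5})$.*

*(c) If (3) is feasible for every $N$, then $\Delta(\lambda)=O((\log\lambda/\lambda)^{2/9})$.*

Since $2/9>1/5$, the condition in (b) is necessary as well as sufficient, and no exponent strictly between $1/5$ and $2/9$ occurs.

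**Theorem 2.** *(a) If $f$ has a relay split, then $\Delta(\lambda)=\Theta(\lambda^{-1/4})$. This order is attained by a policy that serves every request, with $M\le\lambda L/2+C\lambda^{3/4}$ and $D\le C\lambda^{-1/4}$.*

*(b) For balanced demand and large $\lambda$, every policy that gives each passenger at most one co-rider has $Z-Z_\infty\ge c\lambda^{-1/5}$.*

Thus, when a relay split exists, chaining reduces the excess cost by a factor that grows as a power of demand. The lower bound of order $\lambda^{-1/4}$ holds under a condition weaker than balance.

**Proposition 3.** *Suppose that, near some corner of $Q$, a maximizer $\varphi$ in the definition of $W$ is nonincreasing in both coordinate directions toward that corner. Then $\Delta(\lambda)\ge c\lambda^{-1/4}$ for large $\lambda$.*

For balanced demand one takes $\varphi=0$. Appendix A proves all the lower bounds. Appendix B proves the upper bounds in Theorems 1(a) and 2(a), and Appendix C proves Theorem 1(c).

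## 3. Case Analysis

For functions $g$ of two variables and $r$ of one variable, put

$$\mathcal Sg(a)=\int_0^1[g(a,z)+g(z,a)]\,dz,\qquad \mathcal Ag(a)=\tfrac12\int_0^1[g(a,z)-g(z,a)]\,dz,$$

$$\mathcal Jr(a,b)=\tfrac12\Big[r(a)+r(b)-\int_0^1r\Big].$$

Then $\mathcal S\mathcal Jr=r$. In the supremum norm these operators have norms at most $2$, $1$ and $3/2$. They preserve piecewise Lipschitz functions, by the first observation in Appendix B. A subscript $x$ or $y$ indicates action on $(x,x')$ or $(y,y')$. With $f_H=f/2+u$ and $f_V=f/2-u$, Eqn. (4) becomes

$$\mathcal S_yu=-\mathcal A_yf,\qquad \mathcal S_xu=\mathcal A_xf.\tag{5}$$

### 3.1 Gravity Models and Their Perturbations

Call $f_0$ *mirror-symmetric* if it is unchanged by exchanging $x$ with $x'$, and also by exchanging $y$ with $y'$. Examples are uniform demand and the separable gravity models

$$f_0=g_1(x)g_2(y)\,g_1(x')g_2(y')\,\psi(|x-x'|,|y-y'|),$$

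with arbitrary positive Lipschitz population profiles $g_1,g_2$ and distance decay $\psi$.

**Corollary 4.** *If $f$ is balanced, $f_0$ is mirror-symmetric and $\|f-f_0\|_\infty<\frac1{16}\inf f_0$, then $f$ has a relay split. Hence $\Delta(\lambda)=\Theta(\lambda^{-1/4})$.*

*Proof.* Expanding the definitions shows that $(\mathcal S_x\mathcal A_y+\mathcal A_x\mathcal S_y)f$ is the origin density minus the destination density, which is zero. It follows that

$$u=\big(-\mathcal J_y\mathcal A_y+\mathcal J_x\mathcal A_x+\mathcal J_x\mathcal J_y\mathcal S_x\mathcal A_y\big)f$$

solves (5). Since $\mathcal A_xf_0=\mathcal A_yf_0=0$, we have $\|u\|_\infty\le\frac{15}2\|f-f_0\|_\infty$. Thus $f/2\pm u\ge\frac12\inf f_0-8\|f-f_0\|_\infty>0$. ∎

### 3.2 Directional Bias: An Exact Transition

Let $s_x=\operatorname{sign}(x'-x)$ and $s_y=\operatorname{sign}(y'-y)$, and consider

$$f_\theta=1+\theta s_xs_y,\qquad -1<\theta<1.$$

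A share $(1+\theta)/2$ of the trips head NE or SW. Every $f_\theta$ is balanced and has $L=2/3$, so $Z_\infty$ is the same throughout the family.

**Theorem 5.** *For the demand $f_\theta$,*

$$\Delta(\lambda)=\begin{cases}\Theta(\lambda^{-1/4}),&|\theta|\le1/3,\\ \Theta(\lambda^{-1/5}),&|\theta|>1/3.\end{cases}$$

*Proof.* By reflection assume $\theta\ge0$. First let $\theta\le1/3$. Put $w(a,b)=\frac12\operatorname{sign}(a+b-1)$ and

$$u=\theta\,[s_x\,w(y,y')-s_y\,w(x,x')].$$

For $s(a,b)=\operatorname{sign}(b-a)$ we have $\mathcal Ss=0$ and $\mathcal As(a)=1-2a$. Also $\mathcal Sw(a)=2a-1$. These identities give (5). Moreover $|u|\le\theta\le(1-\theta)/2\le f_\theta/2$. The first integral in (4) equals $\frac12-\theta w(x,x')(1-2y)\ge\frac13$, and the vertical legs are symmetric. So Theorem 2(a) applies.

Now suppose that (3) is feasible for every $N$. Put $\delta=1/N$ and let $K$ be the NE corner zone. Thin passengers who start or end in $K$ have frequency $O(\delta^3)$ in the itinerary. So the stops in $K$ at which neither the alighting nor the boarding passenger is thin have frequency $(1+\theta)\delta^2+O(\delta^3)$. Consider such a stop $n$, and let $P$ be the passenger in the other seat. The zone $K$ lies between the end zones of $P$, which leaves three cases.

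*Case 1: $P$ ends in $K$.* Then passenger $n-1$ ends in $K$. That passenger must be thin, since otherwise transition $n$ is a U-turn.

*Case 2: $P$ starts in $K$.* Then $P$ boarded at stop $n-1$, since otherwise the passenger alighting at stop $n$ would have boarded in $K$. Hence $i_{n-1}=j_{n-1}=K$, and passenger $n-2$ ends in $K$. Either that passenger or $P$ must be thin, since otherwise transition $n-1$ is a U-turn.

*Case 3: $P$ travels between the top row and the right column, with neither end in $K$.* One such ride contains at most one of the stops being counted. Indeed, between two of them the vehicle would stay in $K$, making the passenger who boards at the first one thin.

Cases 1 and 2 have frequency $O(\delta^3)$. The passengers of Case 3 head SE or NW and have frequency at most $2(1-\theta)\delta^2$. Letting $N\to\infty$ gives $1+\theta\le2(1-\theta)$, that is, $\theta\le1/3$. For larger $\theta$, Theorem 1(b) therefore applies. ∎

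The proof explains the transition. Passengers heading SE or NW let a full vehicle turn one coordinate at a time. Beyond the threshold there are too few of them near the corners.

### 3.3 Unbalanced Commuting Flows

Let $f=f_0+g$, where $f_0$ is mirror-symmetric, $g\ge0$ is piecewise Lipschitz and $\sup g<\frac1{32}\inf f_0$. Fix a center $z_0\in Q$. Call $g$ an *outflow* if, on its support, $o$ lies on a shortest path from $z_0$ to $d$. Call it an *inflow* if its reverse $g^{\rm rev}(o,d)=g(d,o)$ is an outflow.

**Corollary 6.** *For such an outflow or inflow, $\Delta(\lambda)=O(\lambda^{-1/4})$. This order is exact for an outflow from any center, and for an inflow to a corner of $Q$.*

*Proof.* Since $f_0$ is balanced, $W\le\int g\,|o-d|$. Equality is attained by $\varphi(z)=-|z-z_0|$ for an outflow and by $\varphi(z)=|z-z_0|$ for an inflow. Add dummy requests with intensity $\lambda g^{\rm rev}$. The combined demand is balanced, has total trip length $\lambda(L+W)$ per unit time, and satisfies Corollary 4 after normalization. Theorem 2(a) gives the upper bound, and Proposition 3 gives the lower bound in the stated cases. ∎

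## 4. Conclusion

On a street grid, two-seat ride-pooling has no single exponent of economies of scale. Balanced demand patterns with the same limiting cost can approach it at the rate $\lambda^{-1/4}$ or at the rate $\lambda^{-1/5}$. Zone-level flow conservation decides exactly when the slower rate holds, and the faster rate requires trip chaining.

Several questions remain open. If (3) is always feasible but no relay split exists, the exponent is known only to lie between $2/9$ and $1/4$. The policy behind the bound $2/9$ also declines a vanishing fraction of the requests, whereas our other bounds hold even if declining is forbidden. General unbalanced demand, larger vehicles and advance reservations are not covered. Finally, the results are asymptotic, and the demand level at which a relay becomes worthwhile in practice calls for numerical study.

## Appendix A. Seat Waste, and Proofs of the Lower Bounds

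### A.1 Waste and clean pickups

Fix a maximizer $\varphi$, with $\varphi=0$ for balanced demand. Each passenger keeps one seat. The *progress* of an occupied seat is the decrease in the distance to its passenger's destination. The progress of an empty seat is the increase in $\varphi$. *Waste* is elapsed time minus progress, and it accrues at a nonnegative rate.

An occupied seat wastes at least twice the distance moved away from the destination, counted by coordinate. It also wastes any time lost by moving below full speed. A complete ride wastes at least twice the distance moved against the passenger's direction, again counted by coordinate.

The changes of $\varphi$ along a vehicle's path telescope. So a seat's progress on $[0,T]$ is, up to $O(1)$, the sum of $|o-d|+\varphi(o)-\varphi(d)\in[0,4]$ over its completed rides. If $D<\infty$, the expected number of served requests made by time $T$ and unfinished then is $o(T)$, because each was made after $T-\sqrt T$ or has delay at least $\sqrt T-2$. Let $\omega$ be the upper limit of the expected total waste on $[0,T]$ divided by $\lambda T$. Then $\omega\le2M/\lambda-(L+W)+4\eta$, and hence

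$$Z-Z_\infty\ge\gamma\omega/2+\beta D+(\kappa-2\gamma)\eta\ge0.\tag{A.1}$$

For the rest of this appendix, suppose that along a sequence $\lambda\to\infty$ there are policies with $Z-Z_\infty=o(\varepsilon)$, where $\varepsilon=\varepsilon(\lambda)\to0$. By (A.1), $\omega$, $D$ and $\eta$ are $o(\varepsilon)$. If a claimed lower bound $c\lambda^{-1/p}$ fails, we can choose such an $\varepsilon$ with $\lambda\varepsilon^p\to0$. All counts below are expectations on $[0,T]$, with $T\to\infty$ before $\lambda\to\infty$.

Fix $N$. A passenger is *exceptional* if the wait exceeds $\varepsilon$, if the trip's displacement in some coordinate is at most $2\varepsilon$ in absolute value, or if an endpoint is within $2\varepsilon$ of a zone boundary. A pickup at time $t$ is *clean* if $[t-10,t+10]\subset[0,T]$ and, in this window, the vehicle wastes at most $\varepsilon$ and carries no exceptional passenger. Every ride that meets $[t-7,t+7]$ then lasts at most $2+\varepsilon$ and lies in the window.

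**Lemma A.1.** *All but $o(\lambda T)$ requests have a clean pickup.*

*Proof.* Only $o(\lambda T)$ requests are exceptional or are not picked up by time $T$. Cut each vehicle's time into unit intervals. A ride lasts at most $2$ plus its delay, so $o(\lambda T)$ intervals meet an exceptional ride. By Markov's inequality, $o(\lambda T)$ intervals have waste above $\varepsilon/21$. The pickups that are not clean therefore lie in $o(\lambda T)$ intervals. For fixed $a>0$, an interval contains at most $2+2/a$ pickups of trips longer than $a$. There are $O(a^2\lambda T)$ shorter trips. Let $a\to0$. ∎

### A.2 Counting coincidences

By symmetry, let $\varphi$ be nonincreasing in $x$ and $y$ on $R=(1-r,1]^2$. Write $v_E,v_N,v_W,v_S$ for a vehicle's speeds in the four directions. In $R$, an empty seat has

$$\text{waste rate}\ \ge\ 1-v_W-v_S\ \ge\ v_E+v_N.\tag{A.2}$$

Consider the pickup of a passenger $P$ while $P'$ is on board, where both have waited at most $\varepsilon$. It is a *double coincidence* if their destinations are within $5\varepsilon$ of each other. It is a *single coincidence* if:

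- their destinations agree within $\varepsilon$ in one coordinate;
- the pickup point is farther than $\varepsilon$ from $Q\setminus R$; and
- the destination of $P'$ is at most $\varepsilon$ west and at most $\varepsilon$ south of the pickup point.

**Lemma A.2.** *There are $O(\lambda^2\varepsilon^4T)$ single coincidences. If $\varphi=0$, there are $O(\lambda^2\varepsilon^5T)$ double coincidences.*

*Proof.* Let $t$ be the request time of $P$. If $P'$ boards at or after $t$, the two request times are within $\varepsilon$, and so are the two origins. The Poisson process has $O(\lambda^2\varepsilon^4T)$ such pairs with one close destination coordinate, and $O(\lambda^2\varepsilon^5T)$ with two.

Otherwise, just before $t$ the vehicle is within $\varepsilon$ of the origin of $P$ and is *ready*. This means that it carries a passenger $P'$, and its other seat is empty or holds someone within $\varepsilon$ of their destination. For single coincidences we also require a ready vehicle to be in $R$, with the destination of $P'$ at most $2\varepsilon$ west and $2\varepsilon$ south of it.

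The total ready time is $O(\lambda\varepsilon T)$. Indeed, a passenger spends at most $\varepsilon$ plus the waste of the ride within $\varepsilon$ of the destination. If $\varphi=0$, all empty-seat time is waste. In the single case, (A.2) bounds empty-seat time in $R$ by waste plus westward and southward movement. Once the condition on the destination of $P'$ first holds, such movement during the rest of that ride is at most $4\varepsilon$ plus the ride's waste.

A ready vehicle fits requests at rate $O(\lambda\varepsilon^3)$ in the single case and $O(\lambda\varepsilon^4)$ in the double case. Its state just before $t$ is predictable, because the policy is online. The Poisson compensation formula now gives both bounds. ∎

### A.3 Proof of Proposition 3

A positive fraction of the requests start in $[1-r/2,1]^2$ and travel at least $r/8$ east and $r/8$ north. Take such a passenger $P_0$ with a clean pickup at time $t_0$. Let $t_1>t_0$ be the first time at which a drop-off leaves the vehicle with no eastbound passenger or with no northbound passenger.

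Up to time $\min(t_1,t_0+4)$, every westward or southward movement is against some passenger's direction. Such movement totals at most $\varepsilon/2$. So the path has length at most $2+\varepsilon$ and takes time at most $2+2\varepsilon$. Hence $t_1<t_0+4$, and during $[t_0,t_1]$ the vehicle stays farther than $\varepsilon$ from $Q\setminus R$.

Say that the last eastbound passenger on board, $P_1$, alights at $t_1$; the northbound case is symmetric. During $[t_0,t_1]$ the vehicle moves east by at least $r/8$. By (A.2) and the bound on ride waste, at most $\varepsilon$ of this movement occurs while the seat not used by $P_1$ is empty or holds a westbound passenger. So that seat has a last eastbound passenger $P_2$, who alights at some $t_2\in(t_0,t_1]$.

On $[t_2,t_1]$ the vehicle's $x$-coordinate varies by at most $\varepsilon$. The destinations of $P_1$ and $P_2$ therefore agree within $\varepsilon$ in $x$. Also $P_1$, being nonexceptional, boarded before $t_2$, so the two rides overlap. One of these passengers uses the seat of $P_0$ and boards no earlier than $t_0$. Thus the later of their pickups lies in $[t_0,t_1]$. Both alight by $t_1$, so this pickup is a single coincidence.

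Each coincidence arises from $O(1)$ passengers $P_0$, since their rides have length at least $r/4$ and begin in the preceding four time units. Lemmas A.1 and A.2 give $c\lambda T\le C\lambda^2\varepsilon^4T$, which contradicts $\lambda\varepsilon^4\to0$. ∎

### A.4 Proofs of Theorem 2(b) and the lower bound in Theorem 1(b)

Here $\varphi=0$, and we assume $\lambda\varepsilon^5\to0$. By Lemma A.2 there are $o(\lambda T)$ double coincidences.

For Theorem 2(b), a passenger with a clean pickup rides longer than $\varepsilon$ and so has a co-rider. The seat of whichever alights first stays empty until the other alights. Their destinations are therefore within $\varepsilon$. Lemma A.1 then gives $(1/2-o(1))\lambda T$ double coincidences, a contradiction.

For Theorem 1(b), we construct a plan at the fixed resolution $N$. Number a vehicle's pickups, at points $o_n$. A seat's *tenant* is the last passenger to have boarded it. Let $i_n$ be the zone of $o_n$ and put $h_n=\operatorname{sign}(i_n-i_{n-1})$. Let $k_n$ and $j_n$ be the destination zones of the new tenant and the other tenant.

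If pickup $n$ or pickup $n+1$ is clean, the following holds:

$(\ast)$ For each tenant after pickup $n$, the point $o_{n+1}$ is within $\varepsilon$ of the rectangle spanned by $o_n$ and that tenant's destination. For the tenant replaced at pickup $n+1$, it is within $\varepsilon$ of the destination itself.

Indeed, if the tenant is still on board, twice the distance to the rectangle is waste. If the tenant has alighted, the seat has been empty for at most $\varepsilon$.

Endpoints are more than $2\varepsilon$ from zone boundaries. So at a clean pickup, $(\ast)$ shows that $(h_n,i_n,j_n;k_n)$ is an allowed transition leading to $(h_{n+1},i_{n+1},j_{n+1})$.

Suppose it is a U-turn, say with $h_n=(1,1)$. Let $d$ and $d'$ be the destinations of the replaced tenant and the other tenant. Both lie in zone $i_n\ne i_{n-1}$, so both passengers were on board just after pickup $n-1$. By $(\ast)$, $|d-o_n|\le\varepsilon$ and $o_n\le d'+\varepsilon$ in each coordinate. Pickup $n+1$ is in zone $i_n\ne k_n$, so it replaces the tenant bound for $d'$. Since passenger $n$ heads SW, $(\ast)$ gives $d'\le o_n+2\varepsilon$ in each coordinate. Hence $|d-d'|\le5\varepsilon$, and pickup $n-1$ is a double coincidence.

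Count the clean pickups of each transition and divide by $\lambda T$. By Lemma A.1 and the preceding paragraph, these frequencies satisfy (3) up to $o(1)$. Any limit point is a plan, contrary to the hypothesis. ∎

## Appendix B. Timetables, and Proofs of the Upper Bounds in Theorems 1(a) and 2(a)

### B.1 Preliminary estimates

Let $g(\xi,z)$ be piecewise Lipschitz, with $z\in[0,1]$. The hyperplanes parallel to the $z$-axis cut the $\xi$-space into convex cells. For $\xi,\xi'$ in one cell, the points $(\xi,z)$ and $(\xi',z)$ lie in the same piece, except for $z$ in a set of length $O(|\xi-\xi'|)$. So $\xi\mapsto g(\xi,\cdot)\in L^1[0,1]$ is Lipschitz on each cell.

The next estimate is a known form of the random matching bounds that go back to Ajtai et al. (1984) and Talagrand (1992). We include a short proof. Write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Lemma B.1.** *Let $\nu$ have a density between two positive constants on a convex polytope of dimension $m\ge3$. The empirical measure $\nu_n$ of $n$ independent samples satisfies $\mathbb E\,\mathcal W_2^2(\nu_n,\nu)\le Cn^{-2/m}$.*

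*Proof.* After a bi-Lipschitz map, the polytope is the unit cube. Let $\Pi$ average over $K^m$ equal subcubes, where $K=\lceil n^{1/m}\rceil$. Applying $\Pi$ moves mass by $O(1/K)$.

If $\mu$ has density at least $a$, then $\mathcal W_2^2(\mu,\mu')\le(4/a)\|\mu-\mu'\|_{\dot H^{-1}}^2$ (Peyre, 2018). This follows by applying the Benamou–Brenier formula to the linear interpolation. In the orthonormal cosine basis $(e_k)$, it gives

$$\mathbb E\,\mathcal W_2^2(\Pi\nu,\Pi\nu_n)\le C\sum_{k\ne0}\frac{\operatorname{Var}\big(\int\Pi e_k\,d\nu_n\big)}{|k|^2}\le\frac Cn\sum_{k\ne0}\frac{\|\Pi e_k\|_2^2}{|k|^2}.$$

Use $\|\Pi e_k\|_2\le1$ for $|k|\le K$, and $\sum_k\|\Pi e_k\|_2^2=K^m$ for the remaining terms. The last sum is then $O(K^{m-2})$. ∎

By the triangle inequality, two samples of size $n$ can be matched with mean squared distance $O(n^{-2/m})$. All matchings in this appendix minimize the sum of squared distances.

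A *timetable* has a finite set of *slots* $s$, each of which is run by exactly one vehicle at every epoch $e\tau$, $e=1,2,\dots$. A run of $s$ has a planned duration $\ell_s$ and a bounded random *overrun* $\Xi\ge0$ with $\mathbb E\,\Xi^2=b_s^2$. Its vehicle is next used $k_s$ epochs later. We choose

$$k_s=\big\lceil(\ell_s+\tau+b_s^2/\tau)/\tau\big\rceil,\qquad\text{so that}\qquad M=\sum_sk_s.\tag{B.1}$$

The following is a variant of Kingman's (1962) bound.

**Lemma B.2.** *Suppose that each run has a lateness $\Lambda\ge0$ independent of its overrun, that initial latenesses are bounded, and that the same vehicle's next run has lateness*

$$\Lambda'\le\max\{\Lambda+\Xi-(k_s\tau-\ell_s),\ \Xi\}.$$

*Then the long-run mean lateness is $O(\tau+b^2/\tau)$, where $b^2$ is the average of the $b_s^2$.*

*Proof.* Put $\Xi^*=(\Xi-b_s^2/\tau)_+$. Since $(z-a)_+\le z^2/(4a)$, we have $\mathbb E\,\Xi^*\le\tau/4$. Also $\Lambda'^2\le(\Lambda+\Xi^*-\tau)^2+\Xi^2$. Hence

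$$\mathbb E\Lambda'^2\le\mathbb E\Lambda^2-\tfrac32\tau\,\mathbb E\Lambda+2b_s^2+\tau^2.$$

Sum over all runs up to a given epoch. Apart from the $M$ initial runs, each of them is the successor of an earlier one, so its squared lateness on the right is covered by a term on the left. Divide by the number of runs. ∎

### B.2 The relay timetable

Route each request horizontally first with probability $f_H/f$, and vertically first otherwise. Its first leg is a point in one of two copies of $[0,1]^3$, one for each orientation. Call the remaining destination coordinate *free*. By (4), both orientations have probability $1/2$, and first and second legs have the same law. In particular a leg has mean length $L/2$. By Section B.1, the conditional law of the free coordinate given the first leg is Lipschitz in total variation on each of finitely many convex cells.

Let $n=\lceil\lambda^{3/4}\rceil$ and $\tau=2n/\lambda$, so that $n^{-1/3}=\Theta(\tau)$. Once and for all, draw $n$ horizontal and $n$ vertical slots independently from the two first-leg laws. Let $\ell_s$ be the length of slot $s$. At epoch $e$, proceed as follows.

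*Step 1.* Collect the requests made since the previous epoch. In each cell, make their number equal to the number of slots, by declining the latest ones or by adding independent dummies from the law conditioned on that cell. Match first legs to slots within each cell. Let $X_{s,e}$ be the matching distance at slot $s$.

*Step 2.* Draw $U_{s,e}$ from the conditional law of the free coordinate given the leg $s$. Couple it maximally with the free coordinate of the matched request, independently for different slots. If the two differ, decline the request and use a dummy. The *nominal second leg* starts at the end of $s$ and runs perpendicular to $s$ up to the coordinate $U_{s,e}$.

*Step 3.* Take the $2n$ vehicles that made the runs $(s,e-k_s)$. Match their nominal second legs to the slots of the same orientation, and call the distances $Y_{s,e-k_s}$. Runs with $e-k_s\le0$ are simulated with dummies.

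Consider the vehicle assigned to the run $(s,e)$. Write $X,Y$ for this run's distances and $X^-,Y^-$ for those of its previous run. The vehicle leaves the end of its previous slot at time $e\tau$, or on arrival there if that is later. It then does four things:

1. It drives at most $Y^-$ to the start of $s$.
2. It collects the new passenger by a round trip of length at most $2X$.
3. It drives along $s$.
4. It delivers its previous passenger by a round trip of length at most $2(X^-+Y^-)$.

It never carries more than two passengers. Let it always use the full times stated, even for dummies.

Define $\Lambda$ as the departure time minus $e\tau$, plus $2X^-+3Y^-$. Put $\Xi=4X+3Y$. Then

$$\Lambda'=\big(\Lambda+2X-(k_s\tau-\ell_s)\big)_++2X+3Y,$$

which implies the recursion in Lemma B.2.

To check independence, fix the slots. Given all first legs, the $U_{s,e}$ are independent, with laws that depend only on $s$. So the blocks $\mathbf U_e=(U_{s,e-k_s})_s$ are independent, identically distributed, and independent of all first legs. Their law does not involve the $k_s$, so (B.1) is not circular. The lateness of run $(s,e)$ depends on the first legs of epochs before $e$ and on the blocks up to $e$. Its overrun depends on the first legs of epoch $e$ and on block $e+k_s$. The two are therefore independent.

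Now average over the choice of slots. In Step 1, given the number of slots in a cell, both sides are independent samples from the same law. In Step 3 the same is true by (4). Lemma B.1 gives $\mathbb E\,b^2=O(\tau^2)$. Step 1 declines a fraction $O(n^{-1/2})$ of the requests and Step 2 a fraction $O(\tau)$. By (B.1), $\mathbb EM/\lambda\le L/2+O(\tau)$.

Suppose a passenger boards in run $(s,e)$, and the vehicle next runs slot $s'$ with overrun $\Xi'$. The request was made after $(e-1)\tau$, and the drop-off occurs by $(e+k_s)\tau+\Lambda'+\Xi'+\ell_{s'}$. The direct distance is at least $\ell_s+\ell_{s'}-C\Xi$. So the delay is $O(\tau+b_s^2/\tau+\Xi+\Xi'+\Lambda')$, which has mean $O(\tau)$ by Lemma B.2.

Some fixed choice of slots thus gives $Z-Z_\infty=O(\tau)=O(\lambda^{-1/4})$. By (1) and (A.1), this choice has $M\le\lambda L/2+C\lambda\tau$ and $D,\eta=O(\tau)$.

It remains to serve the declined requests. Their numbers $G$ per epoch are independent and identically distributed, with $\mathbb EG\le a$ for an integer $a=\Theta(\lambda\tau^2)$. Since $G$ is at most the Poisson number of requests in the epoch, $\mathbb EG^2=O(\lambda\tau a)$. Queue these requests and start up to $2a$ solo trips per epoch. A solo trip takes time at most $4$, so $O(\lambda\tau)$ extra vehicles suffice. By Kingman's bound, the mean backlog is at most $\mathbb EG^2/(2a)=O(\lambda\tau)$. This adds $O(\tau)$ to $D$ and completes the proof of Theorem 2(a). ∎

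### B.3 The pair timetable

Let $f$ be any balanced demand, and put $n=\lceil\lambda^{4/5}\rceil$ and $\tau=2n/\lambda$. Draw $n$ slots $(o_s,d_s)$ from $f$. By Lemma B.1 with $m=4$, their origins and their destinations are both within expected distance $O(\tau)$ of the common marginal law in $\mathcal W_2$. So there is a permutation $s\mapsto s'$ for which $|d_s-o_{s'}|$ has mean $O(\tau)$. After slot $s$, a vehicle always runs slot $s'$. Put $\ell_s=|o_s-d_s|+|d_s-o_{s'}|$.

At each epoch, adjust the number of requests to $2n$ as in Step 1. Split them by arrival order into two groups of $n$, and match each group to the slots. A vehicle serves its two passengers by round trips from $o_s$ and $d_s$. Let $\Xi$ be twice the sum of their matching distances. Epochs are independent, so Lemma B.2 applies, and $\mathbb E\,b^2=O(\tau^2)$. A passenger's delay is $O(\tau+\Lambda+\Xi)$, and a fraction $O(n^{-1/2})$ is declined. Also $\mathbb EM/\lambda\le L/2+O(\tau)$. Hence $\Delta(\lambda)=O(\lambda^{-1/5})$. Declined requests can again be served by solo trips. ∎

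## Appendix C. Implementing a Zone-level Plan, and Proof of Theorem 1(c)

Take a plan at resolution $N=\lceil(\lambda/\log\lambda)^{1/9}\rceil$, and put $\delta=1/N$ and $\tau=\delta^2$. We construct a policy with excess cost $O(\delta^2)$. We first turn the itinerary into the route of an ideal vehicle, and then fill independent copies of that route with real passengers.

### C.1 The ideal route

A position inside a zone is given by two relative coordinates in $[0,1]$. Each stop is placed at the destination of the passenger who alights there. Passenger $n$ draws both destination coordinates independently and uniformly, except that one is copied from the other passenger's destination in the following cases.

*Case 1.* Passenger $n$ is not thin, and $j_n,k_n$ share a column but not a row. Then $x$ is copied. The same rule applies to $y$ with rows and columns exchanged.

*Case 2.* We have $j_n=k_n$, and none of passengers $n,n+1,n+2$ is thin. Then stops $n+1$ and $n+2$ form a *double stop* in this zone. The two arriving passengers have a common zone-level direction with no zero entry, and so do the two departing passengers. Since there is no U-turn, these directions agree in some coordinate; choose $y$ if they agree in both. The *other* coordinate is copied. The vehicle visits the two stops in the order of the common direction, which may reverse their numbering.

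A copied value is never itself a copy. Indeed, once one of two passengers bound for the same column has alighted, anyone who boards before the other alights and is bound for that column is thin. Also, a copied value belongs to a different column or row from the copier's origin. So, given the itinerary, each passenger's four relative coordinates are independent and uniform.

Let the vehicle take shortest paths between stops. A passenger can move against their $x$-direction only between consecutive stops $n+1,n+2$ in one column, and then by at most $\delta$. Suppose that none of passengers $n,n+1,n+2$ is thin. Then these two stops are in the zones $j_n$ and $k_n$. Either $x$ was copied, or the stops are visited in the common $x$-direction of a double stop. In both cases there is no backward movement. The same holds for $y$. Thin passengers have frequency $O(\delta)$, so the mean detour is $O(\delta^2)$.

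Declare one destination coordinate of passenger $n$ to be *tied*. It is the copied coordinate if there is one. Otherwise it is the coordinate that passenger $n+1$ copies, if any, and $x$ if there is none. The other coordinate is *free*. A passenger's *key* consists of the two origin coordinates and the tied one. A passenger's *class* $q$ consists of the zone pair and the choice of tied coordinate. There are at most $2\delta^{-4}$ classes. Let $p_q$ be their frequencies.

The time, class and key of a pickup never depend on the free value of that passenger or of one picked up later. This needs checking only at a reversed double stop. There passenger $n+1$ copies nothing, so anything that passenger $n+2$ copies from passenger $n+1$ is a tied value.

### C.2 Allowances and fleet size

Assign each real request for the zone pair $(i,k)$ to one of its two classes, with probabilities $p_q/F_{ik}$. Decline all classes with $p_q<\delta^6$, which loses a fraction at most $2\delta^2$.

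Normalize a request's four relative coordinates by their successive conditional distribution functions within the zone pair. The normalized coordinates are independent and uniform. Unless the zone pair meets one of the hyperplanes of $f$, its conditional density is $1+O(\delta)$. Normalization then moves the endpoints by $O(\delta^2)$. Call a zone pair *irregular* if it meets such a hyperplane, or if its two zones coincide or touch. These pairs have total frequency $O(\delta)$. So the ideal trips have mean length $L+O(\delta^2)$.

Put $n_q=\lambda\tau p_q$. Give class $q$ the allowance

$$\sigma_q=C\Big[\delta^2+\delta\,\mathbf 1_{\{q\text{ irregular}\}}+\delta\Big(\frac{\log\lambda}{n_q}\Big)^{1/3}\mathbf 1_{\{p_q\ge\delta^6\}}\Big],$$

with $C\ge1$ large. By Hölder's inequality, $\sum_qp_q^{2/3}\le(2\delta^{-4})^{1/3}$. Since $\log\lambda=\Theta(\lambda\delta^9)$, it follows that $\sum_qp_q\sigma_q=O(\delta^2)$.

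At each stop, the ideal vehicle dwells for twice the sum of the allowances of the alighting and boarding passengers. We date a pickup by the start of its dwell. A dwell delays at most three passengers, and each stretch between stops is ridden by exactly two. So the mean extra ride time is $O(\delta^2)$, and the mean time between stops is $m=L/2+O(\delta^2)$. Pickups are more than $\tau$ apart. Every ride lasts at least $\delta$, so a vehicle makes $O(1/\delta)$ pickups per unit time.

Use $M=\lceil\lambda m\rceil$ independent ideal vehicles, started in the time-stationary state with dummy passengers. By adding dummy requests at rate $O(1)$, we may assume $M=\lambda m$. The ideal pickups of class $q$ then have mean rate $\lambda p_q$.

### C.3 Assigning real passengers

Keep one queue for each retained class. At each multiple of $\tau$, suppose that $V$ ideal vehicles have a pickup of class $q$ in the coming interval of length $\tau$. Take the $V$ oldest waiting requests of that class, adding dummies if necessary. Match their normalized keys to the vehicles' keys so that the largest distance is minimized. Each vehicle takes its passenger's normalized free coordinate as its free value. At integer times, decline everyone still in a queue.

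The free coordinate has played no part in any earlier decision, so it is an independent uniform variable. By the last paragraph of Section C.1, this procedure is online and leaves the joint law of the ideal vehicles unchanged. By stationarity and independence, given $V$, the vehicles' keys are independent and uniform on $[0,1]^3$. So are the requests' keys.

We use the following theorem of Shor and Yukich (1991), in the form given by García Trillos and Slepčev (2015). With probability $1-O(V^{-2})$, the empirical measure of $V$ independent uniform points in $[0,1]^3$ is within $C(\log V/V)^{1/3}$ of the uniform measure in the $\infty$-Wasserstein distance.

For retained classes $n_q\ge\lambda\delta^8\ge1/\delta$, and $\Pr(V<n_q/2)\le e^{-n_q/8}$. So, except in batches that contain a fraction $O(\delta^2)$ of the requests, every real endpoint is within $\sigma_q$ of its ideal stop. Decline the requests in the exceptional batches. Real vehicles follow the ideal ones and reach the real endpoints by round trips during the dwells.

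It remains to bound the queues. In a unit period, let $A_q(t)$ and $V_q(t)$ count the requests and the ideal pickups of class $q$. Put

$$E_q=\max_t|A_q(t)-\lambda p_qt|+\max_t|V_q(t)-\lambda p_qt|,$$

where $t$ ranges over the multiples of $\tau$ in $[0,1]$. The queue starts empty, so its length after each selection is at most $2E_q$. The count $A_q(t)$ is Poisson, and $V_q(t)$ is a sum of independent nonnegative terms of size $O(1/\delta)$. Bernstein's inequality and a union bound give

$$\mathbb E\,E_q\le C\Big(\sqrt{\lambda p_q\delta^{-1}\log\lambda}+\delta^{-1}\log\lambda\Big).$$

By the Cauchy–Schwarz inequality,

$$\sum_q\mathbb E\,E_q\le C\Big(\sqrt{\lambda\delta^{-5}\log\lambda}+\delta^{-5}\log\lambda\Big)=O(\lambda\delta^2).$$

Arrivals between two selections add $\lambda\tau$ on average. So the mean total queue length and the mean number declined at each integer time are both $O(\lambda\delta^2)$. The mean time a request spends in a queue is therefore $O(\delta^2)$, and its ideal pickup follows within $\tau$ of its selection.

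Altogether $M/\lambda=L/2+O(\delta^2)$ and $D,\eta=O(\delta^2)$. Hence $\Delta(\lambda)=O((\log\lambda/\lambda)^{2/9})$. ∎
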